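# Optimal Rates for the Mean and Variance of Random Coefficients in Mixed Variational Problems, with an Application to Elasticity Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Khan, Sama and Zălinescu estimate a random coefficient in a mixed variational problem by minimizing a regularized energy least-squares functional for each realization. We determine how accurately this recovers the mean and the variance. Suppose that the coefficient is bounded, lies uniformly inside the constraint set, and satisfies a source condition of order $\nu$. Suppose also that the noise is conditionally centered, with mean square energy norm at most $\delta^2$. For $0<\nu\le1$ and a suitable regularization parameter, the sample mean and covariance of $N$ independent pathwise minimizers have expected error $O(\delta^{2\nu/(\nu+1)}+N^{-1/2})$. For $\nu>1$, the same holds after finitely many Gauss–Newton corrections, if the constraint sets and source elements are uniformly bounded. This improves on the classical rate $\delta^{2\nu/(2\nu+1)}$ and needs no smallness condition. An elasticity example shows that no estimator has a better rate under these hypotheses. We also remove compactness and boundedness from the pathwise existence theorem, and correct its integrability assertion by finding the sharp moment condition.

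*Keywords:* Stochastic mixed variational problems, energy least squares, convergence rates, minimax estimation, incompressible elasticity.

*Mathematics Subject Classification:* 35R30, 49N45, 62C20, 65J20.

## 1. Introduction

The objective of this work is to find the best accuracy with which the mean and variance of a random coefficient can be recovered from noisy solutions of a mixed variational problem. The motivation comes from elasticity imaging. There the shear modulus varies between patients, and each patient supplies one noisy displacement field.

Gong, Khan, Sama and Zălinescu [8] proposed minimizing a regularized energy least-squares (ELS) functional separately for each realization. Their Theorem 5.1 asserts that the minimizer exists, is unique, and is a square-integrable random variable. It does not relate the moments of the minimizer to those of the true coefficient. We show that, for centered noise, these moments converge at a better rate than can be guaranteed for an individual reconstruction.

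### 1.1. Literature review

The convexity of the ELS functional for mixed problems is due to Jadamba et al. [11], and the role of the inf-sup condition was studied in [10]. Random coefficients were treated in [12]. Dambrine et al. [5] studied solvability and convergence rates for stochastic elliptic problems. For deterministic elliptic equations, Hào and Quyen [9] used convexity in place of compactness, and obtained the rate $\delta^{1/2}$ without a smallness condition on the source element.

For output least squares, the rate $\delta^{2\nu/(2\nu+1)}$, $1/2\le\nu\le1$, goes back to Engl, Kunisch and Neubauer [6] and Neubauer [15], under a smallness condition. Versions of this theory for random unknowns appear in [4, 7]. Li et al. [14] showed that Wasserstein stability of the law of the unknown inherits the Hölder exponent of the deterministic inverse. Vadeboncoeur et al. [18] developed algorithms that learn a parameter distribution together with a Gaussian noise law.

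We use several established ideas. Comparison with a linearized Tikhonov solution appears in [15]. Our corrections are iteratively regularized Gauss–Newton steps of the type studied in [1, 13]. The second-order effect of centered measurement errors on smooth statistics is classical; see Chesher [3]. Our lower bounds use Le Cam's two-point method [17], and the Gaussian one adapts Reiersøl's non-identifiability phenomenon [16].

### 1.2. Main contributions

(i) We prove existence, uniqueness and measurability of the pathwise minimizer without a compact embedding or bounded constraint sets. The incompressible case is included once the data are projected onto the constraint equation. We also find the sharp moment condition for square integrability (Theorem 3.1).

(ii) For a true coefficient in the interior of the constraint set, we expand the minimizer with an explicit quadratic remainder. The expansion holds for noise of any size (Theorem 4.1).

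(iii) Under the interiority, centering and source assumptions (A1)–(A3) of Section 5, we estimate the mean and covariance with error $O(\delta^{2\nu/(\nu+1)}+N^{-1/2})$. For $\nu\le1$ the estimator is the pathwise minimizer itself, and for $\nu>1$ it is a finite correction of it (Theorem 5.1).

(iv) For every $\nu>0$, we prove a matching lower bound in a fixed elasticity problem, when the bound on the source element is large enough. We also show that centering cannot be dropped (Theorem 6.1).

### 1.3. Comparison with earlier results

The integrability assertion of [8, Theorem 5.1] is stated under second moments, whereas its proof uses fourth moments of the loads and the displacement data. Theorem 3.1 shows that the assertion fails as stated, and that fourth moments of the loads are unnecessary.

The main advance is the rate. Bounds for individual reconstructions give $\delta^{2\nu/(2\nu+1)}$ for the moments. Under (A1)–(A3) we obtain the following improvement.

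| Source order | From individual reconstructions | Theorem 5.1 |
|---|---|---|
| $\nu=1/2$ | $\delta^{1/2}$ | $\delta^{2/3}$ |
| $\nu=1$ | $\delta^{2/3}$ | $\delta$ |
| $\nu=2$ | $\delta^{4/5}$ | $\delta^{4/3}$ |

To our knowledge, both this rate and its optimality are new. The estimator uses neither the law of the noise nor a density for the coefficient. The need for such a density is a difficulty raised in [8, Section 9].

## 2. Mixed variational problems and the energy functional

Let $H,V,Q$ be separable real Hilbert spaces. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$. Let $K\subset H$ be nonempty, closed and convex. Let $a:H\times V\times V\to\mathbb R$ be trilinear and symmetric in its last two arguments. Let $b$ be a bounded bilinear form on $V\times Q$, and $c$ a symmetric bilinear form on $Q$. We assume that, with positive constants,

$$a(\ell,v,v)\ge\kappa_1\|v\|_V^2\quad(\ell\in K),\qquad |a(\ell,u,v)|\le\kappa_2\|\ell\|\|u\|_V\|v\|_V\quad(\ell\in H),\tag{2.1a}$$

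$$0\le c(q,q)\le\varsigma_2\|q\|_Q^2,\qquad \|b(\cdot,q)\|_{V^*}^2+c(q,q)\ge\varsigma_0\|q\|_Q^2.\tag{2.1b}$$

This covers [8], where $c$ is coercive and $H$ embeds compactly into a Banach space of coefficients. It also covers $c=0$ under the inf-sup condition.

Given $f\in V^*$ and $g\in Q^*$, we seek $w(\ell)=(u,p)\in W:=V\times Q$ such that

$$a(\ell,u,v)+b(v,p)=\langle f,v\rangle,\qquad b(u,q)-c(p,q)=\langle g,q\rangle\qquad\text{for all }(v,q)\in W.\tag{2.2}$$

Set $W_g=\{(v,q): b(v,\cdot)-c(q,\cdot)=g\}$. For $y=(v,q)$ and $y'=(v',q')$, put

$$[y,y']_\ell=a(\ell,v,v')+c(q,q'),\qquad |y|_\ell^2=[y,y]_\ell .$$

Define $T(y,y')\in H$ by $(T(y,y'),k)=a(k,v,v')$ for all $k\in H$.

**Lemma 2.1.** *Problem (2.2) is uniquely solvable for $\ell$ in an open neighborhood of $K$, and its solution is smooth in $(\ell,f,g)$. The derivative $F_\ell=Dw(\ell)$ maps $H$ into $W_0$. For $y=(v,q)\in W_0$,*

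$$[w(\ell),y]_\ell=\langle f,v\rangle,\qquad [F_\ell k,y]_\ell=-(T(w(\ell),y),k).\tag{2.3}$$

**Proof.** The coefficients for which $a(\ell,\cdot,\cdot)$ is coercive form an open set containing $K$. For such $\ell$, eliminate $u$. The resulting form on $Q$ is at least $\|b(\cdot,q)\|_{V^*}^2/(\kappa_2\|\ell\|)+c(q,q)$, and hence is coercive. The operator in (2.2) is therefore invertible. It is affine in $\ell$, which gives smoothness.

Since $w(\ell)\in W_g$, the derivative takes values in $W_0$. For $y\in W_0$ we have $b(v,p)=c(q,p)$. This gives the first identity, and differentiation gives the second. □

For data $z=(\tilde z,\hat z)\in W$, the ELS functional is

$$J(\ell)=\tfrac12a(\ell,u-\tilde z,u-\tilde z)+b(u-\tilde z,p-\hat z)-\tfrac12c(p-\hat z,p-\hat z),\qquad (u,p)=w(\ell).$$

The solution $w(\ell)$ is a critical point of the quadratic function

$$L(\ell,y)=\tfrac12a(\ell,v,v)+b(v,q)-\tfrac12c(q,q)-\langle f,v\rangle-\langle g,q\rangle .$$

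Consequently,

$$J(\ell)=L(\ell,z)-L(\ell,w(\ell)).\tag{2.4}$$

We call the data *compatible* if $z\in W_g$.

**Lemma 2.2.** *For compatible data, $J(\ell)=\frac12|w(\ell)-z|_\ell^2$, and $J$ is convex on $K$. Moreover,*

$$\nabla J(\ell)=\tfrac12T(z,z)-\tfrac12T(w(\ell),w(\ell)),\qquad(\nabla^2J(\ell)k,k')=[F_\ell k,F_\ell k']_\ell.\tag{2.5}$$

**Proof.** The first formula holds because $w(\ell)-z\in W_0$. Differentiating (2.4), and using that $w(\ell)$ is critical, gives the gradient. Differentiating again and using (2.3) gives the Hessian, which is nonnegative. □

**Remark 2.3.** Compatibility can always be arranged, and *we assume it from now on*.

If $c$ is coercive, replace $\hat z$ by the unique $q$ with $(\tilde z,q)\in W_g$. By (2.4), this changes $J$ by a constant, so the minimizers of [8] are unchanged.

In general, replace the measurement $z^{\rm raw}$ by its orthogonal projection $z$ onto $W_g$. Then

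$$|z-w(\ell)|_\ell^2\le\max\{\kappa_2\|\ell\|,\varsigma_2\}\,\|z^{\rm raw}-w(\ell)\|_W^2,$$

and this bound does not deteriorate in the incompressible limit. Both operations apply a fixed bounded linear map to the measurement error, so they preserve centering.

## 3. The pathwise approach without compactness

Let $(\Omega,\mathbb F,\mathbb P)$ be a complete probability space, and let $f,g,z$ be measurable. Let $\omega\mapsto\mathcal K_\omega\subset K$ have nonempty closed convex values. We assume that it is measurable, meaning that $\{\omega:\mathcal K_\omega\cap O\neq\emptyset\}\in\mathbb F$ for every open $O\subset H$. For $\kappa>0$ and a fixed $\ell^*\in H$, consider

$$\min_{\ell\in\mathcal K_\omega}J_{\kappa,\omega}(\ell):=J_\omega(\ell)+\frac\kappa2\|\ell-\ell^*\|^2.\tag{3.1}$$

The problem in [8] has $\ell^*=0$.

**Theorem 3.1.**

(i) *Problem (3.1) has a unique solution $\bar\ell_\omega$, and $\omega\mapsto\bar\ell_\omega$ is measurable. The solution is characterized in $\mathcal K_\omega$ by*
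$$(\nabla J_\omega(\bar\ell_\omega)+\kappa(\bar\ell_\omega-\ell^*),\ell-\bar\ell_\omega)\ge0\quad\text{for all }\ell\in\mathcal K_\omega .$$

(ii) *Let $f$ and $z$ be square integrable. Suppose that $\mathcal K$ has a selection $\ell^0\in L^{\alpha_1}(\Omega;H)$ and that $\tilde z\in L^{\alpha_2}(\Omega;V)$, where $\alpha_1,\alpha_2\in[2,\infty]$ and*
$$1/\alpha_1+2/\alpha_2\le1.\tag{3.2}$$
*Then $\bar\ell\in L^2(\Omega;H)$, and $\bar\ell$ is the almost surely unique minimizer of $\mathbb E[J_\kappa(\ell)]$ among measurable selections of $\mathcal K$.*

(iii) *For every pair in $[2,\infty]^2$ violating (3.2), square integrability can fail. This happens even with $H=\mathbb R^2$, coercive $c$, and each $\mathcal K_\omega$ compact.*

**Proof.** (i) The objective is continuous and strongly convex on a closed convex set. It is thus coercive and weakly lower semicontinuous, and has a unique minimizer. The variational inequality is the usual characterization for a differentiable convex function.

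By the Castaing representation [2, Chapter III], a measurable map with nonempty closed values in $H$ has measurable selections $k_i$, $i\in\mathbb N$, that are dense in each value. By Lemma 2.1, each $J_\kappa(k_i)$ is measurable, and so is $\min_{\mathcal K}J_\kappa=\inf_iJ_\kappa(k_i)$. Let $k^n_\omega$ be the first $k_i(\omega)$ whose objective value is within $1/n$ of the minimum. Then $k^n$ is measurable, and strong convexity gives $\frac\kappa2\|k^n-\bar\ell\|^2\le1/n$. Hence $\bar\ell$ is measurable.

(ii) On $W_g$ we have $L(\ell,y)=\frac12|y|_\ell^2-\langle f,v\rangle\ge-\|f\|_{V^*}^2/(2\kappa_1)$. By (2.4) and $J\ge0$,

$$\begin{aligned}\kappa\|\bar\ell-\ell^*\|^2\le2J_\kappa(\ell^0)\le{}&\kappa\|\ell^0-\ell^*\|^2+\kappa_2\|\ell^0\|\|\tilde z\|_V^2+\varsigma_2\|\hat z\|_Q^2\\&+2\|f\|_{V^*}\|\tilde z\|_V+\|f\|_{V^*}^2/\kappa_1 .\end{aligned}$$

The right side is integrable by Hölder's inequality. The last assertion follows because $\bar\ell$ is the unique pointwise minimizer and $\mathbb E[J_\kappa(\bar\ell)]<\infty$.

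(iii) Both exponents are finite. Choose $0<\tau_i<1/\alpha_i$ with $\tau_1+2\tau_2=1$. Take $\Omega=(0,1)$ with Lebesgue measure, $V=Q=\mathbb R$, $K=\{\ell_1\ge1\}$, and

$$a(\ell,u,v)=\ell_1uv,\qquad b=0,\qquad c(p,q)=pq.$$

Let $f=g=0$, $z=(\sqrt2\,\omega^{-\tau_2},0)$, $\kappa=1$ and $\ell^*=0$. Then $J_\kappa(\ell)=\omega^{-2\tau_2}\ell_1+\frac12\|\ell\|^2$.

Let $\mathcal K_\omega$ be the segment joining $\ell^0=(2+\omega^{-\tau_1},0)$ to $\ell^1=(2,\omega^{-1/2})$. We have

$$(\nabla J_\kappa(\ell^1),\ell^0-\ell^1)=2\omega^{-\tau_1}>0 .$$

Hence $\bar\ell=\ell^1$, which is not square integrable. □

For $\tau_1=\tau_2=1/3$, this example satisfies the hypotheses of [8, Theorem 5.1].

## 4. Analytic properties of the pathwise minimizer

In this section $\omega$ is fixed and suppressed. Let $\ell^\dagger$ be the true coefficient, and assume that for some $r>0$,

$$\{\ell:\|\ell-\ell^\dagger\|\le r\}\subset\mathcal K.\tag{4.1}$$

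Write $w^\dagger=(u^\dagger,p^\dagger)=w(\ell^\dagger)$, and omit the subscript $\ell^\dagger$ from $F$, $[\cdot,\cdot]$ and $|\cdot|$. Set

$$\xi=\ell^\dagger-\ell^*,\qquad\eta=z-w^\dagger\in W_0,\qquad F^*y=-T(w^\dagger,y),\qquad A=F^*F,\qquad P=\kappa(A+\kappa I)^{-1}.$$

By (2.3) and (2.5), $(F^*y,k)=[y,Fk]$ for $y\in W_0$, and $A=\nabla^2J(\ell^\dagger)$. We use the mutually dual norms

$$\|k\|_+^2=(P^{-1}k,k)=\|k\|^2+\kappa^{-1}|Fk|^2,\qquad\|k\|_-^2=(Pk,k).$$

They satisfy

$$\|k\|_-\le\|k\|\le\|k\|_+,\qquad\|Pk\|_+=\|k\|_-,\qquad\|F^*y\|_-\le\sqrt\kappa\,|y|\quad(y\in W_0).\tag{4.2}$$

Finally, put $\beta=\|\xi\|_-$, $\sigma=|\eta|/\sqrt\kappa$ and $\theta=\beta+\sigma$.

**Theorem 4.1.** *Assume (4.1). For every $\kappa>0$ and every $\eta\in W_0$, the error $h=\bar\ell-\ell^\dagger$ satisfies*

$$\big\|h-P(\kappa^{-1}F^*\eta-\xi)\big\|\le\frac{31}{r}\,\theta^2,\qquad\|h\|\le\Big(3+\frac{2\beta}r\Big)\theta.\tag{4.3}$$

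*If $\theta<r/7$, then also $\|h\|_+\le6\theta$.*

**Proof.** For a unit vector $k$, both forms $a(\ell^\dagger\pm rk,\cdot,\cdot)$ are nonnegative. Hence $|a(k,v,v)|\le a(\ell^\dagger,v,v)/r$, and polarization gives

$$\|T(y,y')\|\le|y|\,|y'|/r.\tag{4.4}$$

Put $x=\|h\|$, $M=1+x/r$ and $e=w(\bar\ell)-w^\dagger$. By (4.4),

$$(1-x/r)|y|^2\le|y|_{\bar\ell}^2\le M|y|^2 .$$

By (2.3),

$$[e,y]_{\bar\ell}=[Fh,y]\qquad(y\in W_0).\tag{4.5}$$

Equivalently, $[e-Fh,y]=-(T(e,y),h)$. Testing with $y=Fh$ and $y=e-Fh$ gives

$$|Fh|\le\sqrt M\,|e|_{\bar\ell},\qquad|e-Fh|\le x|e|/r.\tag{4.6}$$

Let $\tau=|e-\eta|_{\bar\ell}/\sqrt\kappa$, so that $|e|_{\bar\ell}\le\sqrt\kappa(\tau+\sqrt M\sigma)$. The inequalities $J_\kappa(\bar\ell)\le J_\kappa(\ell^\dagger)$ and $|(\xi,h)|\le\beta\|h\|_+$ yield

$$\tau^2+x^2\le\sigma^2+2\beta\big(x+\sqrt M\,\tau+M\sigma\big).\tag{4.7}$$

Using $2\beta\sqrt M\tau\le\tau^2+M\beta^2$, we find $x^2\le\theta^2+x\,(2\beta+\beta(\beta+2\sigma)/r)$. Therefore

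$$x\le\theta+2\beta+\beta(\beta+2\sigma)/r\le3\theta+\min\{\theta^2,2\beta\theta\}/r.\tag{4.8}$$

This proves the second estimate in (4.3).

Suppose that $\theta\ge r/7$. By (4.2), $\|P(\kappa^{-1}F^*\eta-\xi)\|\le\theta$. The left side of the first estimate is then at most $4\theta+\theta^2/r\le29\theta^2/r$.

Now suppose that $\theta<r/7$. Then $x\le22\theta/7<r/2$ and $M\le3/2$. Using $2\beta x\le x^2+\beta^2$ in (4.7) gives $\tau^2\le M\theta^2+2\beta\sqrt M\tau$, so $\tau\le\sqrt M(\theta+2\beta)$. It follows that

$$|e|_{\bar\ell}\le3\theta\sqrt{\kappa M},\qquad|e|^2\le27\kappa\theta^2,\qquad|Fh|\le\tfrac92\theta\sqrt\kappa .$$

In particular, $\|h\|_+\le6\theta$.

Since $x<r$, the minimizer is an interior point, and $\nabla J_\kappa(\bar\ell)=0$. By (2.5), this reads

$$(A+\kappa I)h-F^*\eta+\kappa\xi=-F^*(e-Fh)-\tfrac12T(\eta,\eta)+\tfrac12T(e,e).$$

Apply $P/\kappa$. By (4.2), (4.4) and (4.6), the resulting right side has norm at most

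$$\frac{x|e|}{r\sqrt\kappa}+\frac{|\eta|^2+|e|^2}{2r\kappa}\le\Big(\frac{22}7\sqrt{27}+14\Big)\frac{\theta^2}r\le\frac{31\theta^2}r .\qquad\square$$

The bias term $P\xi$ is in general no smaller than order $\kappa$. To use a source condition of order $\nu>1$, we correct the minimizer. Let $m=\lceil2\nu\rceil$ and $P_\ell=\kappa(\nabla^2J(\ell)+\kappa I)^{-1}$. Starting from $\ell^{(0)}=\bar\ell$, define

$$\ell^{(j+1)}=\operatorname{proj}_{\mathcal K}\Big(\ell^{(j)}-P_{\ell^{(j)}}^m(\ell^{(j)}-\ell^*)-\frac1\kappa\sum_{i=1}^mP_{\ell^{(j)}}^i\nabla J(\ell^{(j)})\Big).\tag{4.9}$$

These iterates are measurable, because the argument of Theorem 3.1(i) also applies to projections.

**Theorem 4.2.** *Let $\nu>1$ and $\kappa\le1$. Assume (4.1), $\|\xi\|\le R$, $\operatorname{diam}\mathcal K\le R$, and $\xi=A^\nu\zeta$ with $\|\zeta\|\le\rho$. There is a bounded operator $G$ on $H$, independent of $\eta$ and continuous in $(\ell^\dagger,f,g)$, such that $h=\ell^{(m)}-\ell^\dagger$ satisfies*

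$$\|GF^*\eta\|\le C\sigma,\qquad\|h-GF^*\eta\|+\|h\|^2\le C(\kappa^\nu+\sigma^2).$$

*The constant $C$ depends only on $r,R,\rho,\nu$.*

**Proof.** All constants below depend only on $r,R,\rho,\nu$. Write $H_\pm$ for $H$ with the norm $\|\cdot\|_\pm$. We have $t^{2\nu-1}\le1+t^{2\nu}$ for $t\ge0$, and $m-\frac12\ge\nu$. The spectral theorem therefore gives

$$\beta^2\le\kappa(\rho^2+R^2),\qquad\|P^m\xi\|_+=\|P^{m-1/2}A^\nu\zeta\|\le\rho\kappa^\nu.\tag{4.10}$$

*Step 1: bounds uniform in $\kappa$.* Let $\mathcal I(k)$ be $\kappa^{-1}$ times the ELS functional at $\ell^\dagger+k$ with exact data $w^\dagger$. By (2.5),

$$\kappa^{-1}\nabla J(\ell^\dagger+k)=\nabla\mathcal I(k)+\gamma,\qquad\gamma=-\kappa^{-1}F^*\eta+(2\kappa)^{-1}T(\eta,\eta).$$

The two terms of $\gamma$ have $H_-$ norms at most $\sigma$ and $\sigma^2/(2r)$.

Form the Hilbert space obtained from $(W_0,[\cdot,\cdot])$ by factoring out null vectors and completing. On it, define $U_k$ by $[U_ky,y']=(T(y,y'),k)$. Then $\|U_k\|\le\|k\|/r$. Identity (4.5) holds for any coefficient in $K$ in place of $\bar\ell$. For $\|k\|<r$, it gives

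$$\mathcal I(k)=\frac1{2\kappa}[(I+U_k)^{-1}Fk,Fk]=\frac1{2\kappa}\sum_{i\ge0}[(-U_k)^iFk,Fk].$$

The $i$th term comes from an $(i+2)$-linear form on $H_+$ of norm at most $r^{-i}$. Hence the derivatives of $\mathcal I$ on $H_+$, up to order four, are bounded by $C$ for $\|k\|_+\le r/2$.

Now $P_{\ell^\dagger+k}=(I+\nabla^2\mathcal I(k))^{-1}$, and at $k=0$ this is an isometry from $H_-$ onto $H_+$. On a ball $\|k\|_+\le r'$, where $r'$ depends only on $r$, this $\mathcal L(H_-,H_+)$-valued map and its first two derivatives are thus bounded by $C$. By (4.2), the same holds for its first $m$ powers. Consequently,

$$\Psi(k,\gamma)=k-P_{\ell^\dagger+k}^m(\xi+k)-\sum_{i=1}^mP_{\ell^\dagger+k}^i(\nabla\mathcal I(k)+\gamma)$$

has second derivatives bounded by $C$, as a map into $H_+$, for $\|k\|_+\le r'$ and $\|\gamma\|_-\le1$. With $h_j=\ell^{(j)}-\ell^\dagger$, the point projected in (4.9) is $\ell^\dagger+\Psi(h_j,\gamma)$.

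*Step 2: linearization.* We have $\Psi(0,0)=-P^m\xi$ and $\partial_\gamma\Psi(0,0)=-\sum_iP^i$. Also $\nabla\mathcal I(0)=0$ and $\sum_iP^i\nabla^2\mathcal I(0)=I-P^m$. All terms of $\Lambda:=\partial_k\Psi(0,0)$ not containing $\xi$ therefore cancel, leaving

$$\Lambda k=\sum_{i=1}^mP^i\,\big(D\nabla^2\mathcal I(0)k\big)\,P^{m+1-i}\xi .$$

Since $\|P^j\xi\|_+\le\beta$ for $j\ge1$, (4.10) gives $\|\Lambda k\|_+\le C\sqrt\kappa\|k\|_+$. For small $\sigma$ and $\|k\|_+\le r'$, Taylor's formula yields

$$\Big\|\Psi(k,\gamma)-\Lambda k-\kappa^{-1}\sum_iP^iF^*\eta\Big\|_+\le C(\kappa^\nu+\|k\|_+^2+\sigma^2).\tag{4.11}$$

Define $G_0=0$, $G_{j+1}=\Lambda G_j+\kappa^{-1}\sum_iP^i$, and $G=G_m$. These operators are continuous in $(\ell^\dagger,f,g)$ by Lemma 2.1, and $\|G_jF^*\eta\|_+\le C\sigma$ for $j\le m$.

*Step 3: iteration.* Suppose that $\sqrt\kappa+\sigma\le c_0$, with $c_0$ sufficiently small. Theorem 4.1 and (4.10) give $\|h_0\|_+\le C(\sqrt\kappa+\sigma)$. By (4.11) and induction, the same bound holds for $h_1,\dots,h_m$, and by (4.1) the projections are inactive.

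Put $\varepsilon_j=\|h_j-G_jF^*\eta\|_+$. Then $\varepsilon_j\le C(\sqrt\kappa+\sigma)$, so Young's inequality gives $\varepsilon_j^2\le C(\sqrt\kappa\,\varepsilon_j+\sigma^2)$. Since $\|h_j\|_+^2\le2\varepsilon_j^2+C\sigma^2$, (4.11) implies

$$\varepsilon_{j+1}\le C(\sqrt\kappa\,\varepsilon_j+\kappa^\nu+\sigma^2).$$

As $m\ge2\nu$, we obtain $\varepsilon_m\le C(\kappa^\nu+\sigma^2)$.

If instead $\sqrt\kappa+\sigma>c_0$, then $\|h-GF^*\eta\|\le R+C\sigma\le C(\kappa^\nu+\sigma^2)$.

In both cases, $\|h\|\le R$ gives $\|h\|^2\le C\sigma\|h\|+CR(\kappa^\nu+\sigma^2)$. Young's inequality completes the proof. □

## 5. Convergence rates for the mean and variance

Let $\ell^\dagger$ now be random, and let $\mathbb G$ be the $\sigma$-algebra generated by $(\ell^\dagger,f,g)$. The objects of Section 4 are defined pathwise. For constants $r,R,\rho,\nu>0$ and $0<\delta\le1$, we assume the following.

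**(A1)** Almost surely, (4.1) holds and $\|\ell^\dagger-\ell^*\|\le R$.

**(A2)** $\mathbb E|\eta|^2\le\delta^2$ and $\mathbb E[\tilde z-u^\dagger\mid\mathbb G]=0$.

**(A3)** $\ell^\dagger-\ell^*=A^\nu\zeta$ for a random $\zeta$ with $\mathbb E\|\zeta\|\le\rho$. If $\nu>1$, then also $\|\zeta\|\le\rho$ and $\operatorname{diam}\mathcal K\le R$ almost surely.

If one only knows that $\ell^\dagger\in\mathcal K$, then (4.1) can be secured by enlarging $K$ and $\mathcal K$ by the distance $r=\kappa_1/(2\kappa_2)$. This preserves (2.1a) with $\kappa_1/2$.

For $\nu=1/2$, the source condition follows from the analogue of the condition in [9]. That condition is $(\xi,k)=a(k,u^\dagger,v)$ for all $k$, for some $y=(v,q)\in W_0$. It gives $|(\xi,k)|\le|y|\,\|A^{1/2}k\|$, and hence $\xi=A^{1/2}\zeta$ with $\|\zeta\|\le|y|$.

Set $\hat\ell=\bar\ell$ if $\nu\le1$, and $\hat\ell=\ell^{(m)}$ if $\nu>1$. Let $\mathbb E_N$ denote the average over $N$ independent copies of the experiment, and put

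$$m_N=\mathbb E_N\hat\ell,\qquad\Sigma_N=\mathbb E_N[(\hat\ell-m_N)\otimes(\hat\ell-m_N)].$$

The following is our main result. The subscripts tr and HS denote the trace and Hilbert–Schmidt norms.

**Theorem 5.1.** *Assume (A1)–(A3), and choose $\kappa=\delta^{2/(\nu+1)}$. There is a constant $C$, depending only on $r,R,\rho,\nu$, such that*

$$\|\mathbb E\hat\ell-\mathbb E\ell^\dagger\|+\|\operatorname{Cov}\hat\ell-\operatorname{Cov}\ell^\dagger\|_{\rm tr}\le C\,\delta^{\frac{2\nu}{\nu+1}},\tag{5.1}$$

$$\mathbb E\|m_N-\mathbb E\ell^\dagger\|+\mathbb E\|\Sigma_N-\operatorname{Cov}\ell^\dagger\|_{\rm HS}\le C\big(\delta^{\frac{2\nu}{\nu+1}}+N^{-1/2}\big).\tag{5.2}$$

*Moreover, $|\mathbb E\Phi(\hat\ell)-\mathbb E\Phi(\ell^\dagger)|\le C\delta^{2\nu/(\nu+1)}$ for every $\Phi\in C^1(H)$ with 1-Lipschitz gradient and $\|\nabla\Phi(\ell^*)\|\le1$.*

**Proof.** Put $\varepsilon=\kappa^\nu=\delta^2/\kappa=\delta^{2\nu/(\nu+1)}$ and $h=\hat\ell-\ell^\dagger$. Then $\mathbb E\sigma^2\le\varepsilon\le1$. We claim that, for a $\mathbb G$-measurable operator $G$,

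$$h=GF^*\eta+h',\qquad\|GF^*\eta\|\le C\sigma,\qquad\mathbb E\|h'\|+\mathbb E\|h\|^2\le C\varepsilon.\tag{5.3}$$

For $\nu>1$ this follows from Theorem 4.2. For $\nu\le1$, take $G=P/\kappa$. Since $\kappa t^\nu/(t+\kappa)\le\kappa^\nu$, we have

$$\|P\xi\|\le\kappa^\nu\|\zeta\|,\qquad\beta^2=(P\xi,\xi)\le R\kappa^\nu\|\zeta\|,\qquad\beta\le R.$$

Thus $\mathbb E\theta^2\le C\varepsilon$, and (5.3) follows from (4.3).

The integrable vector $GF^*\eta$ is the image of $\tilde z-u^\dagger\in L^2(\Omega;V)$ under a $\mathbb G$-measurable bounded linear operator. Restrict to the events on which the norm of this operator is at most a given integer, and apply (A2). This gives

$$\mathbb E[GF^*\eta\mid\mathbb G]=0.\tag{5.4}$$

In particular, $\|\mathbb Eh\|\le C\varepsilon$.

Let $X=\ell^\dagger-\mathbb E\ell^\dagger$. It is $\mathbb G$-measurable and $\|X\|\le2R$. By (5.4),

$$\operatorname{Cov}\hat\ell-\operatorname{Cov}\ell^\dagger=\mathbb E[X\otimes h'+h'\otimes X]+\operatorname{Cov}h .$$

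The trace norm of the right side is at most $4R\,\mathbb E\|h'\|+\mathbb E\|h\|^2$. This proves (5.1). In the same way, Taylor's formula gives

$$|\mathbb E\Phi(\hat\ell)-\mathbb E\Phi(\ell^\dagger)|\le(1+R)\,\mathbb E\|h'\|+\tfrac12\mathbb E\|h\|^2\le C\varepsilon .$$

For (5.2), recall that $\mathbb E\|\mathbb E_NY-\mathbb EY\|^2\le\mathbb E\|Y\|^2/N$ for a Hilbert space valued random variable $Y$. Taking $Y=X+h$ proves the bound for $m_N$.

For the covariance, take $Y=X\otimes X+X\otimes h+h\otimes X$. Then $\mathbb E\|Y\|_{\rm HS}^2\le C$ and $\|\mathbb EY-\operatorname{Cov}\ell^\dagger\|_{\rm HS}\le C\varepsilon$. Moreover,

$$\Sigma_N=\mathbb E_NY+\mathbb E_N[h\otimes h]-\mathbb E_N(X+h)\otimes\mathbb E_N(X+h).$$

The expected norms of the last two terms sum to at most $3\mathbb E\|h\|^2+8R^2/N$. This proves (5.2). □

**Remark 5.2.** The constants of (2.1) do not enter $C$. With the projection of Remark 2.3, the estimates are therefore uniform in the incompressible limit, as long as (A1)–(A3) hold uniformly. If $H$ embeds into $C(\overline D)$ for a spatial domain $D$, they bound the errors of the mean and variance fields uniformly on $D$.

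With $\kappa=\delta^{2/(2\nu+1)}$, Theorems 4.1 and 4.2 also give $\mathbb E\|\hat\ell-\ell^\dagger\|\le C\delta^{2\nu/(2\nu+1)}$. This bound does not use centering.

## 6. Optimality in the stochastic elasticity imaging inverse problem

Let $\vartheta(\mathbf x)=(4\pi|\mathbf x|^2)^{-1}$, and consider the annulus $D=\{1<\vartheta<5\}\subset\mathbb R^2$. For $\ell\in H=\mathbb R^3$, let the shear modulus $\mu$ take the values $(\mu_1,\dots,\mu_4)=(\ell_1,\ell_2,\ell_3,\ell_3)$ on the rings $\{i<\vartheta<i+1\}$, $i=1,\dots,4$.

Let $V=H_0^1(D)^2$, let $Q$ consist of the mean-zero functions in $L^2(D)$, and fix any $\lambda\in(0,\infty]$. Set

$$a(\ell,u,v)=\int_D2\mu\,\epsilon(u):\epsilon(v),\qquad b(v,q)=\int_Dq\operatorname{div}v,\qquad c(p,q)=\frac1\lambda\int_Dpq,$$

where $\epsilon(u)$ is the linearized strain. Take $\mathcal K=K=[\frac12,2]^3$ and $\ell^*=(1,1,1)$. Korn's inequality and the inf-sup condition for the divergence give (2.1).

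Let $\psi_v(\vartheta)$ be the angular average of $v\cdot\mathbf x^\perp/|\mathbf x|^2$. We use the deterministic loads

$$g=0,\qquad\langle f,v\rangle=\int_2^3\psi_v'\,d\vartheta-\int_4^5\psi_v'\,d\vartheta .$$

Let $\mathcal M$ be the set of laws of $(\ell^\dagger,z)$ satisfying (A1)–(A3) with $r=1/4$, $R=3$ and given $\rho,\nu,\delta$. An *estimator* is any measurable function of $N$ independent copies of $z$.

**Theorem 6.1.** *For each $\nu>0$ there are $\rho_0,\delta_0,c_1>0$, depending only on $\nu$, such that the following hold for $\rho\ge\rho_0$, $\delta\le\delta_0$ and $N\ge1$.*

(i) *Let $\Theta$ be either $\mathbb E\ell_1^\dagger$ or $\operatorname{Var}\ell_1^\dagger$. Every estimator $\hat\Theta$ satisfies*
$$\sup_{\mathcal M}\mathbb E|\hat\Theta-\Theta|\ge c_1\big(\delta^{\frac{2\nu}{\nu+1}}+N^{-1/2}\big).$$

(ii) *Let $\nu\le1$ and $\delta^2\log(8N)\le\delta_0^2$. Restrict $\mathcal M$ to Gaussian noise independent of $\ell^\dagger$, with unknown covariance. The worst-case error for the mean is still at least $c_1\delta^{2\nu/(\nu+1)}(\log8N)^{-1/(\nu+1)}$.*

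(iii) *If centering is omitted from (A2), the worst-case error for the mean is at least $c_1\delta^{2\nu/(2\nu+1)}$. With centering, the same lower bound holds for estimating the coefficient of an individual sample.*

We first solve the direct problem for this body. A field $u=\phi(\vartheta)\mathbf x^\perp$ is divergence free, and its strain has only a shear component in polar coordinates $(\varrho,\varphi)$. For a general field,

$$2\epsilon_{\varrho\varphi}(v)=\varrho\,\partial_\varrho(v_\varphi/\varrho)+\varrho^{-1}\partial_\varphi v_\varrho .$$

The last term has zero angular average, and $d\vartheta/d\varrho=-(2\pi\varrho^3)^{-1}$. Hence $a(\ell,u,v)=\int_1^5\mu\,\phi'\psi_v'\,d\vartheta$.

Let $S=\{d\in\mathbb R^4:\sum d_i=0\}$. Identify $d\in S$ with $(\phi(\vartheta)\mathbf x^\perp,0)\in W_0$, where $\phi(1)=0$ and $\phi'=d_i$ on $(i,i+1)$. Then $|d|_\ell^2=\sum\mu_id_i^2$, and $d$ solves (2.2) if

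$$\ell_1d_1=\ell_2d_2-1=\ell_3d_3=\ell_3d_4+1.\tag{6.1}$$

For $\ell\in K$, the common value in (6.1) can be chosen so that $\sum d_i=0$. By uniqueness, $w(\ell)\in S$. In particular,

$$\ell(s,t)=\Big(1+\frac ts,\ \frac{1+s+t}{1-3s-2t},\ 1\Big)\quad\text{gives}\quad d(s,t)=(s,\ 1-3s-2t,\ s+t,\ s+t-1).$$

The displacement is affine in $(s,t)$, whereas $x:=\ell_1-1=t/s$ is a ratio.

**Lemma 6.2.** *There are $s_*,\rho_0>0$ and a smooth function $t_0(s)=O(s^3)$, with $t_0=0$ if $\nu\le1$, such that on*

$$\mathcal R=\{(s,t):0<s\le s_*,\ |t-t_0(s)|\le s^{1+2\nu}\}$$

*the coefficient $\ell^\dagger=\ell(s,t)$ satisfies $\|\xi\|\le1/4$ and $\|A^{-\nu}\xi\|\le\rho_0$.*

**Proof.** We use the coordinates $(s,x)$ near $(0,0)$. In them, $\xi=(x,O(s),0)$ is smooth.

For $s>0$, (6.1) shows that $w$ has the local inverse $\Gamma$ given by

$$\Gamma_3=\frac1{d_3-d_4},\qquad\Gamma_1=\frac{d_3\Gamma_3}{d_1},\qquad\Gamma_2=\frac{1+d_3\Gamma_3}{d_2}.$$

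Hence $F:H\to S$ is invertible, and $A^{-1}$ is the Gram matrix of $D\Gamma_1,D\Gamma_2,D\Gamma_3$ in the dual of $(S,|\cdot|)$.

The functionals $D\Gamma_2$, $D\Gamma_3$ and $sD\Gamma_1=D(d_3\Gamma_3)-(1+x)Dd_1$ extend smoothly to $s=0$. There the last one is the nonzero functional $d\mapsto d_3-(1+x)d_1$. Thus $s^2A^{-1}$ extends smoothly, and at $s=0$ it is a positive multiple of $e_1\otimes e_1$, where $e_1=(1,0,0)$.

Near $(0,0)$, its largest eigenvalue is therefore simple, with a smooth unit eigenvector $e(s,x)$ such that $e(0,x)=e_1$. The lower right $2\times2$ block of $A^{-1}$ is bounded. By interlacing, so are the two smaller eigenvalues of $A^{-1}$. With $\chi=(\xi,e)$, we conclude that

$$\|A^{-\nu}\xi\|\le C\big(1+s^{-2\nu}|\chi(s,x)|\big).$$

We have $\chi(0,x)=x$ and $\chi(s,0)=O(s^2)$. The implicit function theorem gives a smooth $x_0(s)=O(s^2)$ with $|\chi(s,x)|\le C|x-x_0(s)|$.

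For $\nu>1$, take $t_0(s)=sx_0(s)$. For $\nu\le1$, the quantity $s^{-2\nu}x_0(s)$ is bounded, so we may take $t_0=0$. A sufficiently small $s_*$ completes the proof. □

**Proof of Theorem 6.1.** We use the two-point inequality [17, Chapter 2]. If two models have parameters $\Theta_\pm$, and their sample laws are at total variation distance at most $1/2$, then every estimator has expected error at least $|\Theta_+-\Theta_-|/4$ in one of them.

Put $\Delta=\delta/15$. Each model below consists of a random $(s,t)\in\mathcal R$ and an observed pair $(s',t')$, with $\ell^\dagger=\ell(s,t)$ and $z=d(s',t')$. Lemma 6.2 gives (A1) and (A3). Since $\mu\le2$,

$$|\eta|\le5(|s'-s|+|t'-t|).$$

So (A2) holds if $s'-s$ and $t'-t$ are centered given $(s,t)$ and have $L^2$ norms at most $\Delta$ and $2\Delta$, respectively.

*Step 1: identical data laws with different means.* Let $n=\lceil\Delta^{-\nu/(\nu+1)}\rceil$. Then $\Delta/n\le(n\Delta)^{1+2\nu}$, and $n\Delta\to0$ as $\delta\to0$. Put $\pi_i=1-|i-2n|/n$ for $n\le i\le3n$.

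For $\iota=\pm1$, define a model as follows. Choose $j$ uniformly from $\{n+1,\dots,3n\}$, and then $i$ uniformly from $\{j-1,j\}$. Next choose a sign $Z\in\{-1,1\}$ whose conditional mean is $\iota\pi_i$ if $i=j$, and $-\iota\pi_i$ if $i=j-1$. Set

$$s'=(2i+1)\Delta,\qquad t'=t_0(s')+Z\Delta,\qquad(s,t)=\mathbb E[(s',t')\mid j].$$

The noise is centered by construction. Explicitly,

$$s=2j\Delta,\qquad t=\frac{t_0(s-\Delta)+t_0(s+\Delta)}2\pm\frac{\iota\Delta}{2n},$$

with the upper sign for $j\le2n$ and the lower sign for $j>2n$. For small $\delta$,

$$|t-t_0(s)|\le C\Delta^2+\Delta/(2n)\le\Delta/n\le s^{1+2\nu},$$

so $(s,t)\in\mathcal R$. Also $|s'-s|=\Delta$, and $|t'-t|\le2\Delta$ because $t_0'(0)=0$. Both models belong to $\mathcal M$.

Given $i$ with $n<i<3n$, the values $j=i$ and $j=i+1$ are equally likely, so $\mathbb E[Z\mid i]=0$. The same holds at the endpoints, where $\pi_i=0$. Thus *the two models have exactly the same data law*. Their means differ by

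$$\mathbb E_+x-\mathbb E_-x=\frac1{4n^2}\sum_{j=n+1}^{2n}\Big(\frac1j-\frac1{j+n}\Big)\ge\frac1{24n^2}.\tag{6.2}$$

This has order $\delta^{2\nu/(\nu+1)}$.

*Step 2: the variance.* In Step 1, $\max|x|\to0$ as $\delta\to0$. For each $j$, the two values of $x$ differ by at most $1/(2n^2)$. Hence $\mathbb E_+x^2-\mathbb E_-x^2=o(n^{-2})$.

Fix a point of $\mathcal R$ with $x=x_*\ne0$. Mix each model, with weight $1/2$, with this point observed without noise. The data laws still coincide. The variances are

$$\tfrac12\mathbb E_\pm x^2+\tfrac12x_*^2-\tfrac14(\mathbb E_\pm x+x_*)^2 .$$

By (6.2), their difference is $-(x_*/2+o(1))(\mathbb E_+x-\mathbb E_-x)$, which has the required order.

*Step 3: the sampling error.* Fix two points of $\mathcal R$ with different values of $x$, observed without noise. Give the first point probability $1/4$ in one model and $1/4+1/(8\sqrt N)$ in the other. Both the means and the variances differ by at least a constant multiple of $N^{-1/2}$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/12$. By Pinsker's inequality, their total variation distance is less than $1/2$.

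The larger of two lower bounds is at least half their sum, so Steps 1–3 prove (i).

*Step 4: Gaussian noise.* Let $y_N=\sqrt{2\log8N}$ and $s_0=(4\Delta y_N)^{1/(\nu+1)}$. For a standard normal variable $Y$, set

$$s=s_0\Big(1+\frac Y{2y_N}\Big),\qquad t=\frac{\iota\Delta^2y_N}{s_0}\,Y .$$

Add to $(s,t)$ an independent centered Gaussian vector with both variances $\Delta^2$ and covariance $-\iota\Delta^2/2$. The observed pair is Gaussian with uncorrelated components, and its law does not depend on $\iota$.

Now condition $Y$ on $|Y|\le y_N$. The excluded event has probability at most $1/(4N)$, so the two sample laws are at total variation distance at most $1/2$. After conditioning, $s_0/2\le s\le3s_0/2$ and $|t|\le s_0^{1+2\nu}/16\le s^{1+2\nu}$. Thus $(s,t)\in\mathcal R$ if $\delta_0$ is small. By symmetry of the conditioned variable $Y$,

$$\mathbb E_\iota x=-\frac{\iota\Delta^2}{2s_0^2}\,\mathbb E\Big[\frac{Y^2}{1-Y^2/(4y_N^2)}\Big].$$

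Since $y_N\ge2$, the last expectation is bounded below by an absolute positive constant. Substituting $s_0$ proves (ii).

*Step 5: centering and individual samples.* Take $s=\Delta^{1/(1+2\nu)}$ and $t=t_0(s)\pm\Delta$. The two values of $x$ differ by $2\Delta^{2\nu/(2\nu+1)}$. Without centering, both can produce the constant observation $(s,t_0(s))$. This proves the first part of (iii).

For the second part, choose the sign in $t$ uniformly at random, and add to $t$ an independent symmetric error $\pm\Delta$. With probability $1/2$ the observation is $(s,t_0(s))$. Given this observation and all other samples, the two values of $x$ are equally likely. The expected error is therefore at least $\frac12\Delta^{2\nu/(2\nu+1)}$. □

## 7. Concluding remarks

Over the class of problems satisfying (A1)–(A3), the optimal rate for the mean and variance is $\delta^{2\nu/(\nu+1)}+N^{-1/2}$. The convex pathwise method attains it for $\nu\le1$, and finitely many corrections attain it for $\nu>1$. By Theorem 3.1(ii), under its moment conditions, estimate (5.1) for $\nu\le1$ also applies to the integral formulation with the $L^2(\Omega;H)$ penalty used in the computations of [8].

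The lower bound concerns the class as a whole, and particular problems may admit faster rates. Our choice of $\kappa$ uses $\delta$ and $\nu$, and the noise must have finite energy. Data-driven parameter choice, rougher noise and discretization errors are not treated here.

## References

[1] A. B. Bakushinskii: *The problem of the convergence of the iteratively regularized Gauss–Newton method*, Comput. Math. Math. Phys. 32 (1992) 1353–1359.

[2] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, Berlin (1977).

[3] A. Chesher: *The effect of measurement error*, Biometrika 78 (1991) 451–462.

[4] J. Chirinos Rodriguez, E. De Vito, C. Molinari, L. Rosasco, S. Villa: *On learning the optimal regularization parameter in inverse problems*, arXiv:2311.15845.

[5] M. Dambrine, A. A. Khan, M. Sama, H.-J. Starkloff: *Stochastic elliptic inverse problems. Solvability, convergence rates, discretization, and applications*, J. Convex Analysis 30 (2023) 851–885.

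[6] H. W. Engl, K. Kunisch, A. Neubauer: *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems 5 (1989) 523–540.

[7] D. Gerth, A. Hofinger, R. Ramlau: *On the lifting of deterministic convergence rates for inverse problems with stochastic noise*, arXiv:1604.07189.

[8] Z.-J. Gong, A. A. Khan, M. Sama, A. Zălinescu: *Estimating random coefficients in mixed variational problems with an application to the stochastic elasticity imaging inverse problem for tumor identification*, J. Convex Analysis 32 (2025) 321–357.

[9] D. N. Hào, T. N. T. Quyen: *Convergence rates for Tikhonov regularization of coefficient identification problems in Laplace-type equations*, Inverse Problems 26 (2010), art. no. 125014.

[10] B. Jadamba, A. A. Khan, M. Richards, M. Sama, C. Tammer: *Analyzing the role of the Inf-Sup condition for parameter identification in saddle point problems with application in elasticity imaging*, Optimization 69 (2020) 2577–2610.

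[11] B. Jadamba, A. A. Khan, G. Rus, M. Sama, B. Winkler: *A new convex inversion framework for parameter identification in saddle point problems with an application to the elasticity imaging inverse problem of predicting tumor location*, SIAM J. Appl. Math. 74 (2014) 1486–1510.

[12] B. Jadamba, A. A. Khan, M. Sama, H.-J. Starkloff, C. Tammer: *A convex optimization framework for the inverse problem of identifying a random parameter in a stochastic partial differential equation*, SIAM/ASA J. Uncertainty Quant. 9 (2021) 922–952.

[13] B. Kaltenbacher: *Some Newton-type methods for the regularization of nonlinear ill-posed problems*, Inverse Problems 13 (1997) 729–753.

[14] Q. Li, M. Oprea, L. Wang, Y. Yang: *Stochastic inverse problem: stability, regularization and Wasserstein gradient flow*, arXiv:2410.00229.

[15] A. Neubauer: *Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation*, Inverse Problems 5 (1989) 541–557.

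[16] O. Reiersøl: *Identifiability of a linear relation between variables which are subject to error*, Econometrica 18 (1950) 375–389.

[17] A. B. Tsybakov: *Introduction to Nonparametric Estimation*, Springer, New York (2009).

[18] A. Vadeboncoeur, M. Girolami, A. M. Stuart: *Efficient deconvolution in populational inverse problems*, arXiv:2505.19841.
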